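# Sharp eigenvalue bounds for two-level Parareal and MGRIT with non-normal contractive propagators

Claude

*Autonomous unpublished manuscript*

**Summary.** For linear systems of partial differential equations, reduction analysis bounds the convergence of Parareal and two-level multigrid-reduction-in-time (MGRIT) by an eigenvalue factor, σ, multiplied by the condition number of an eigenvector matrix. That condition number can be unbounded for standard discretizations. We determine how far it can be removed for time-independent propagators whose Fourier symbols are q × q contractions. For F-relaxation and commuting symbols, the worst-case error reduction after k iterations, given σ > 0, is exactly the norm of the k-th power of an explicit q × q Toeplitz matrix. Discretizations of a linear advection system approach this value. Up to a constant, the upper bound extends to commuting, uniformly power-bounded symbols. For FCF-relaxation, in contrast, the condition number cannot be reduced at all if only the FCF eigenvalue factor is known. Finally, for F-relaxation and non-commuting contractions, the spectral radius from local Fourier analysis still controls convergence. The loss is then of the order of the square root of the number of coarse time steps, and this order is attained.

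## 1 Introduction

Parareal [1] and multigrid-reduction-in-time (MGRIT) [2] distribute the time steps of a simulation over many processors. For hyperbolic problems, their success depends delicately on the choice of coarse propagator, so inexpensive predictions of convergence are important in their design. De Sterck, Friedhoff, Howse, and MacLachlan [3] compare three tools for making such predictions: space-time local Fourier analysis (LFA), semi-algebraic mode analysis (SAMA) [4], and two-level reduction analysis [5, 6]. Reduction analysis is the cheapest, since for scalar equations it needs only the eigenvalues of the two propagators. The aim of this paper is to find out exactly what eigenvalues can guarantee for systems.

For a system, the fine and coarse propagators have $q\times q$ Fourier symbols, which need not be normal. If these share an eigenvector matrix $U$, then the reduction lemma of [3, Section 4.3.2], whose proof applies equally to powers, gives

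$$\|E^k\|\le\kappa(U)\,\sigma^k. \tag{1}$$

Here, $E$ is the coarse-grid iteration matrix of one Fourier mode, $\sigma$ is the largest scalar reduction factor of the $q$ eigenvalue pairs, and $\kappa(U)$ is the condition number of $U$. The experiments in [3] show that $\kappa(U)$ makes this bound pessimistic, and SAMA is used in its place.

The other eigenvalue bounds that we know of have the same limitation. Those of Southworth [7] and Southworth et al. [8] hold in a norm defined by $U$, and the conversion to the Euclidean norm in Hessenthaler et al. [9] again costs $\kappa(U)$. The closed-form LFA of De Sterck et al. [10] assumes that $U$ is unitary. Diagonalization can be avoided by using more information than eigenvalues. The temporal approximation property of [7, 8] gives tight bounds through generalized singular values at all temporal frequencies. When both propagators are functions of one matrix, spectral-set inequalities [11, 12] also apply, provided that the scalar factor is bounded on a half-plane, disc, or numerical range.

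We give three main results, for symbols that are contractions.

1. For F-relaxation and commuting symbols, $\kappa(U)$ can be removed. We prove that $\|E^k\|\le\|M(\sigma)^k\|$, where $\sigma$ is the long-time reduction factor and $M(\sigma)$ is the upper triangular Toeplitz matrix with first row
$$\big(\sigma,\ 4(1+\sigma),\ 8(1+\sigma),\ \dots,\ 4(q-1)(1+\sigma)\big).$$
This bound is best possible for every $q$, every $k$, and every $\sigma>0$ (Theorems 1 and 5).
2. For FCF-relaxation with its own reduction factor $\sigma\in(0,1]$, bound (1) is already best possible for every value of $\kappa(U)$, even when $q=2$ (Theorem 6).
3. For F-relaxation without commutativity, the bound in item 1 holds with the LFA spectral radius in place of $\sigma$ and an extra factor $5q\sqrt N$, where $N$ is the number of coarse time steps. The order $\sqrt N$ is best possible for $q\ge2$ (Theorems 4 and 7).

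For F-relaxation and commuting symbols, we also transfer the superlinear scalar bounds to systems (Theorem 2), and we relax contractivity to power-boundedness (Theorem 3).

The closest earlier work in matrix analysis is that of Davies and Simon [13], who found the sharp bound for the resolvent of one contraction in terms of its eigenvalues. We use their entrywise estimate and their extremal matrix. Applied directly, their theorem divides by the distance to the worst coarse eigenvalue, which is unbounded for smooth modes. The additional step taken here preserves the pairing of each coarse eigenvalue with its fine counterpart.

Section 2 introduces two model problems, and Section 3 recalls the methods and the quantities computed by mode analysis. Upper bounds are derived in Section 4 and matching lower bounds in Section 5. Section 6 draws conclusions.

## 2 Model problems

We work with one spatial Fourier mode at a time. The $q\times q$ symbols of the fine and coarse propagators are denoted by $\Phi$ and $\Phi_c$, and the coarsening factor by $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. A matrix $X$ is a *contraction* if $\|X\|\le1$, and is *accretive* if $X+X^*$ is positive semidefinite. If $X$ is accretive, then $(I+X)^{-1}$ is a contraction, and $X^{-1}$ is accretive when it exists.

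Any other inner-product norm can be used after a change of basis. For the elasticity problem of [3], the appropriate choice is the discrete energy norm, not the Euclidean norm of the coefficients.

### 2.1 Linear acoustics

The first problem shows that (1) can fail to give any mesh-independent bound. Consider $p_t+u_x+v_y=0$, $u_t+p_x=0$, $v_t+p_y=0$, with symmetric coefficient matrices $B_1$ and $B_2$. Up to a factor $1/\Delta x$, first-order upwinding has the symbol

$$L=\sum_{j=1}^2\Big(\imath\sin\theta_j\,B_j+(1-\cos\theta_j)\,(B_j^2)^{1/2}\Big).$$

The matrix $I-L/2$ is the mean of two unitary matrices. Hence, for $\nu=\Delta t/\Delta x\le1/4$, the Euler propagators $\Phi=I-\nu L$ and $\Phi_c=(I+m\nu L)^{-1}$ are commuting contractions.

For $\theta_1=\theta_2=\theta$, the symbol acts on $(p,(u+v)/\sqrt2)$ as

$$\begin{bmatrix}2(1-\cos\theta)&\imath\sqrt2\sin\theta\\ \imath\sqrt2\sin\theta&1-\cos\theta\end{bmatrix}.$$

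At $\cos\theta=-7/9$, this matrix has the defective eigenvalue $8/3$, and $(1-8\nu/3)^m<(1+8m\nu/3)^{-1}$. Near this frequency, $\kappa(U)$ is therefore unbounded, while the eigenvalue factor stays away from zero.

### 2.2 Linear advection with matrix viscosity

The second problem will turn out to be extremal. Let $J$ be the $q\times q$ matrix with ones on the first superdiagonal and zeros elsewhere, and let

$$C=(c_{ij})=I+2J+2J^2+\dots+2J^{q-1}$$

be the matrix of Davies and Simon. All entries of $C+C^*$ equal $2$, so $C$ is accretive. For $\varepsilon>0$, the matrix $C_\varepsilon=C+(\varepsilon/q)\operatorname{diag}(1,\dots,q)$ is accretive and has distinct eigenvalues in $(1,1+\varepsilon]$.

We discretize $\mathbf u_t+\mathbf u_x=0$, with $\mathbf u(x,t)\in\mathbb R^q$, on a periodic grid with $\Delta t=\Delta x$. On each level, an exact shift is followed by an implicit three-point artificial viscosity step. For a parameter $c\ge1$, the symbols are

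$$\Phi=e^{-\imath\theta}\Big(I+\frac{cs}{m}C_\varepsilon\Big)^{-1},\qquad \Phi_c=e^{-\imath m\theta}\big(I+sC_\varepsilon^{-1}\big)^{-1},\qquad s=2\varepsilon(1-\cos\theta). \tag{2}$$

Both schemes are consistent. At every frequency, their symbols are simultaneously diagonalizable contractions.

## 3 Parallel-in-time methods

### 3.1 Parareal and two-level MGRIT

Let $N\ge1$ be the number of coarse time intervals, and let $S$ be the lower shift matrix of order $N+1$. The coarse-grid operator is $A_c=I-S\otimes\Phi_c$, and the Schur complement of the fine-grid operator is $A_S=I-S\otimes\Phi^m$. At the C-points, the iteration matrices for F-relaxation (Parareal) and FCF-relaxation are [3, 5]

$$E=I-A_c^{-1}A_S=\sum_{j=1}^NS^j\otimes\Phi_c^{j-1}(\Phi^m-\Phi_c),\qquad E_{FCF}=E\,(S\otimes\Phi^m).$$

If $\|\Phi\|\le1$, then ideal interpolation has norm at most $\sqrt m$. Including the F-points then multiplies the norms of the powers of these matrices by a factor between $1$ and $\sqrt m$.

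For a matrix function $F(z)=\sum_jF_jz^j$ that is analytic in the unit disc, put $T_N(F)=\sum_jS^j\otimes F_j$. Then $E^k=T_N(G^k)$ and $E_{FCF}^k=T_N(G_{FCF}^k)$, where

$$G(z)=I-(I-z\Phi_c)^{-1}(I-z\Phi^m)=z(I-z\Phi_c)^{-1}(\Phi^m-\Phi_c),\qquad G_{FCF}(z)=zG(z)\Phi^m.$$

We use two standard facts about block Toeplitz matrices:

$$\sup_N\|T_N(F)\|=\sup_{|z|<1}\|F(z)\|,\qquad \|T_N(F)\|\le r^{-N}\max_{|z|=r}\|F(z)\|\quad(0<r<1). \tag{3}$$

The first gives the norm of multiplication by $F$ on the Hardy space [14]. The second follows by applying the first to $F(r\,\cdot)$, because $T_N(F(r\,\cdot))=DT_N(F)D^{-1}$ with $D=\operatorname{diag}(1,r,\dots,r^N)\otimes I$.

### 3.2 The quantities computed by mode analysis

SAMA on the coarse grid computes $\|E^k\|$ itself. For LFA, we define

$$\rho_{\rm LFA}=\sup_{|z|<1}\rho(G(z)).$$

When $\rho(\Phi_c)<1$, the maximum principle for the spectral radius shows that this is the maximum over $|z|=1$. It is then the asymptotic LFA factor of [3] for the given spatial mode.

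If $\Phi$ and $\Phi_c$ commute, they are upper triangular in a common orthonormal basis, with paired diagonal entries $(\lambda_l,\mu_l)$, $l=1,\dots,q$. The factors of reduction analysis are

$$\sigma_N=\max_l|\lambda_l^m-\mu_l|\sum_{j=0}^{N-1}|\mu_l|^j,\qquad \sigma_\infty=\max_l\frac{|\lambda_l^m-\mu_l|}{1-|\mu_l|},\qquad \sigma_{FCF}=\max_l\frac{|\lambda_l|^m|\lambda_l^m-\mu_l|}{1-|\mu_l|},$$

with $0/0=0$. The eigenvalues of $G(z)$ are $z(\lambda_l^m-\mu_l)/(1-z\mu_l)$, so $\sigma_N\le\sigma_\infty=\rho_{\rm LFA}$.

We will also use that, for $0\le\beta\le1$,

$$1\le\Big(1+\frac1N-\beta\Big)\sum_{j=0}^{N-1}\beta^j\le2. \tag{4}$$

Indeed, the middle expression is $1-\beta^N$ plus the mean of $1,\beta,\dots,\beta^{N-1}$.

## 4 Mode analysis without eigenvectors

### 4.1 Triangular matrices

Absolute values of matrices, and inequalities between them, are understood entrywise. Note that $|R|\le M$ implies $\|R^k\|\le\|M^k\|$. Since $(C^2)_{ij}=4(j-i)$ for $i<j$, the matrix from the introduction is

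$$M(\sigma)=(1+\sigma)C^2-I=\sigma I+4(1+\sigma)\sum_{j=1}^{q-1}jJ^j.$$

We first collect three elementary estimates. Part (a) is the argument of [13, Sections 2 and 6].

**Lemma 1.** *Let $R=(r_{ij})$ be upper triangular of order $q$.*

*(a) If $R$ is accretive, then $|r_{ij}|\le c_{ij}\sqrt{|r_{ii}||r_{jj}|}$.*

*(b) If $R$ is a contraction, then $|r_{ij}|\le2\sqrt{(1-|r_{ii}|)(1-|r_{jj}|)}$ for $i<j$.*

*(c) If $|r_{ii}|\le\alpha$ for all $i$ and $|r_{ij}|\le h$ for all $i<j$, then $\|R^k\|\le\alpha^{k-q+1}(\alpha+kh)^{q-1}$ for $k\ge q$.*

*Proof.* For $i<j$, let $P$ be the principal submatrix of $R$ with indices $i$ and $j$. It inherits accretivity or contractivity from $R$. Parts (a) and (b) follow, respectively, from

$$0\le\det(P+P^*)=4\operatorname{Re}r_{ii}\operatorname{Re}r_{jj}-|r_{ij}|^2,$$

$$0\le\det(I-P^*P)=(1-|r_{ii}|^2)(1-|r_{jj}|^2)-|r_{ij}|^2.$$

For (c), we have $|R|\le\alpha I+hQ$ with $Q=J+\dots+J^{q-1}$. The row and column sums of $Q^j$ are at most $\binom{q-1}{j}$. Using $\binom kj\le k^j$, we get $\|R^k\|\le\sum_{j=0}^{q-1}\binom{q-1}{j}\alpha^{k-j}(kh)^j$, which is the claim. ∎

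The symbol $G(z)$ is the identity minus a product of two accretive matrices. Each factor may have diagonal entries of very different sizes, and the eigenvalues of $G(z)$ control only the products of corresponding entries. The next lemma gives two situations in which this is enough.

**Lemma 2.** *Let $W$ and $X$ be upper triangular and accretive, with $\rho(I-WX)\le\sigma$. Suppose that either $WX=XW$, or $|w_{ll}|=1$ for all $l$. Then $|I-WX|\le M(\sigma)$.*

*Proof.* The bound on the diagonal is the hypothesis, and it implies $|w_{ll}x_{ll}|\le1+\sigma$. For $i<j$, Lemma 1(a) gives

$$|(WX)_{ij}|\le\sum_{l=i}^jc_{il}c_{lj}\sqrt{|w_{ii}|\,|w_{ll}x_{ll}|\,|x_{jj}|}\le4(j-i)\sqrt{(1+\sigma)|w_{ii}||x_{jj}|}. \tag{5}$$

If all $|w_{ll}|=1$, then $|x_{jj}|\le1+\sigma$, and the claim follows.

If $WX=XW$, then (5) also holds with $W$ and $X$ interchanged on the right. Multiplying the two bounds gives

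$$|(WX)_{ij}|^2\le16(j-i)^2(1+\sigma)\sqrt{|w_{ii}x_{ii}|\,|w_{jj}x_{jj}|}\le16(j-i)^2(1+\sigma)^2.\qquad∎$$

### 4.2 Commuting contractions

Applying Lemma 2 to the symbol gives a replacement for (1).

**Theorem 1.** *Let $\Phi$ and $\Phi_c$ be commuting $q\times q$ contractions, not necessarily diagonalizable. For all $k,N\ge1$,*

$$\|E^k\|\le e\,\|M(\sigma_N)^k\|. \tag{6}$$

*If $\sigma_\infty\le\sigma<\infty$, then also*

$$\|E^k\|\le\|M(\sigma)^k\|. \tag{7}$$

*Proof.* Choose an orthonormal basis in which both propagators are upper triangular. For $|z|<1$, the matrices $W=(I-z\Phi_c)^{-1}$ and $X=I-z\Phi^m$ are upper triangular and accretive, and they commute. Since $G(z)=I-WX$ and $\rho(G(z))\le\sigma$, Lemma 2 gives $\|G(z)^k\|\le\|M(\sigma)^k\|$. Now (7) follows from (3).

For (6), take $|z|=r=N/(N+1)$. By (4),

$$\rho(G(z))\le\max_l\frac{|\lambda_l^m-\mu_l|}{1+1/N-|\mu_l|}\le\sigma_N.$$

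Apply Lemma 2 and the second part of (3), noting that $r^{-N}<e$. ∎

**Remark 1.** For fixed $q$ and $\sigma>0$, the binomial theorem gives

$$\|M(\sigma)^k\|\sim\binom{k}{q-1}\big(4(1+\sigma)\big)^{q-1}\sigma^{k-q+1}\qquad(k\to\infty). \tag{8}$$

Non-normality thus costs a polynomial in $k$, however ill-conditioned the eigenvectors are. For $q=2$ and $\sigma=1/2$, for example, $\|E^k\|\le(1+12k)2^{-k}$. For a single iteration, testing with the vector of ones and summing diagonals give

$$\tfrac23(1+\sigma)(q^2-1)\le\|M(\sigma)\|-\sigma\le2(1+\sigma)q(q-1).$$

**Remark 2.** For the acoustics problem, $\|I-L/2\|\le1$ implies that each eigenvalue $\xi$ of $L$ satisfies $|\xi|^2\le4\operatorname{Re}\xi\le16$. Also, $|\lambda^m-\mu|=O(|\xi|^2)$ and $|\mu|\le(1+m\nu\operatorname{Re}\xi)^{-1}$. For fixed $m$ and $\nu$, it follows that $\sigma_\infty$ is bounded uniformly in the frequency. Unlike (1), bound (7) is therefore independent of the mesh.

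**Remark 3.** Theorem 1 also holds for $E_{FCF}$, because $E$ commutes with the contraction $S\otimes\Phi^m$. Moreover, $G_{FCF}(z)$ is triangular in the basis used above, its diagonal is bounded by $\sigma_{FCF}$, and all its entries are bounded by $\|G(z)\|$. If $\sigma_\infty<\infty$, Lemma 1(c) and (3) give

$$\|E_{FCF}^k\|\le\sigma_{FCF}^{\,k-q+1}\big(\sigma_{FCF}+k\|M(\sigma_\infty)\|\big)^{q-1}\qquad(k\ge q). \tag{9}$$

Section 5.2 shows that the dependence on $\sigma_\infty$ cannot be dropped.

### 4.3 Finite time intervals

An important feature of the scalar analysis in [3] is that it captures superlinear convergence. Put $V(w)=S(I-wS)^{-1}$, which is a polynomial in $w$. The scalar iteration matrices $E_l=(\lambda_l^m-\mu_l)V(\mu_l)$ satisfy [3, Section 4.3.1]

$$\|E_l^k\|\le|\lambda_l^m-\mu_l|^k\sum_{j=0}^{N-k}\binom{j+k-1}{j}|\mu_l|^j.$$

The next result transfers any such estimate to systems, at the price of a polynomial factor and a delay of $q-1$ iterations.

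**Theorem 2.** *Let $\Phi$ and $\Phi_c$ be commuting $q\times q$ contractions. For all $N\ge1$ and $k\ge q$,*

$$\max_l\|E_l^k\|\le\|E^k\|\le2q\big[400\,q(1+\sigma_N)k^2\big]^{q-1}\max_l\|E_l^{k-q+1}\|.$$

*Proof.* The matrix $E$ is unitarily similar to a block triangular matrix with diagonal blocks $E_l$, which gives the lower bound.

For the upper bound, we group nearby coarse eigenvalues. Put $d(w)=1+1/N-|w|$, $d_l=d(\mu_l)$, and $\delta=1/(16qk)$. By (4),

$$\|V(\mu_l)\|\le2/d_l,\qquad|\lambda_l^m-\mu_l|\le\sigma_Nd_l. \tag{10}$$

Let $\Omega$ be a connected component of the union of the open discs $|w-\mu_l|<\delta d_l$. Let $n_\Omega$ be the number of indices $l$ with $\mu_l\in\Omega$, and let $d_\Omega$ be the largest of the corresponding $d_l$. The diameter of $\Omega$ is at most $2q\delta d_\Omega=d_\Omega/(8k)$, so $d(w)\ge\frac78d_\Omega$ on $\overline\Omega$. The length of $\partial\Omega$ is at most $2\pi n_\Omega\delta d_\Omega$. By commutativity and Cauchy's formula,

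$$E^k=\sum_\Omega\big(I\otimes(\Phi^m-\Phi_c)^k\big)Z_\Omega,\qquad Z_\Omega=\frac1{2\pi\imath}\oint_{\partial\Omega}V(w)^k\otimes(wI-\Phi_c)^{-1}\,dw.$$

The range of $Z_\Omega$ lies in $\mathbb C^{N+1}\otimes\mathcal H_\Omega$, where $\mathcal H_\Omega$ is the spectral subspace of $\Phi_c$ belonging to $\Omega$. This subspace is also invariant under $\Phi$.

Fix $\Omega$. Among the indices with $\mu_l\in\Omega$, choose $l$ to maximize $\alpha=|\lambda_l^m-\mu_l|$. For $w\in\partial\Omega$,

$$V(w)=V(\mu_l)\big(I-(w-\mu_l)V(\mu_l)\big)^{-1},\qquad|w-\mu_l|\,\|V(\mu_l)\|\le\frac2{7k}.$$

The factors commute, and $(1-2/(7k))^{-k}\le7/5$. Hence $\|V(w)^k\|\le\frac75\|V(\mu_l)^k\|$. Since $w$ lies in none of the open discs, the calculation in Appendix A gives

$$\|(wI-\Phi_c)^{-1}\|\le\frac{1+\delta}{\delta\,d(w)}\Big(1+\frac2\delta\Big)^{q-1}. \tag{11}$$

Using $\frac75\cdot\frac87(1+\delta)\le2$, and then (10), we obtain

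$$\|Z_\Omega\|\le2n_\Omega(33qk)^{q-1}\|V(\mu_l)^k\|\le2n_\Omega\Big(33qk\cdot\frac{16}{7d_\Omega}\Big)^{q-1}\|V(\mu_l)^{k-q+1}\|. \tag{12}$$

Next, triangularize the restrictions of $\Phi$ and $\Phi_c$ to $\mathcal H_\Omega$ in a common orthonormal basis. By (10), their eigenvalues satisfy $1-|\mu_i|\le d_\Omega$ and $1-|\lambda_i^m|\le(1+\sigma_N)d_\Omega$. By Lemma 1(b), the off-diagonal entries of $\Phi^m-\Phi_c$ are then at most $4(1+\sigma_N)d_\Omega$ in modulus. The diagonal entries are at most $\alpha\le\sigma_Nd_\Omega$. After padding with zeros to order $q$, Lemma 1(c) yields

$$\big\|(\Phi^m-\Phi_c)^k|_{\mathcal H_\Omega}\big\|\le\alpha^{k-q+1}\big(5k(1+\sigma_N)d_\Omega\big)^{q-1}. \tag{13}$$

In the product of (12) and (13), $d_\Omega$ cancels, and $\alpha^{k-q+1}\|V(\mu_l)^{k-q+1}\|=\|E_l^{k-q+1}\|$. Since $33\cdot\frac{16}7\cdot5<400$ and $\sum_\Omega n_\Omega=q$, summing over $\Omega$ completes the proof. ∎

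**Remark 4.** The delay cannot be shortened. Take $\Phi=0$, $\Phi_c=\varepsilon I+(1-\varepsilon)J$, and $N\ge k\ge q$. Then $E^k$ contains the block $(-\Phi_c)^k$, whose norm has order $\varepsilon^{k-q+1}$ as $\varepsilon\to0$, whereas $\|E_l^{k-q+2}\|=O(\varepsilon^{k-q+2})$. We do not claim that the polynomial factor in Theorem 2 is optimal.

### 4.4 Power-bounded propagators

Stability of a difference scheme requires only that its symbols be uniformly power-bounded. We use the following form of the Kreiss matrix theorem [15]. For given $q$ and $K$, there is a constant $\gamma=\gamma(q,K)$ such that every operator on an inner-product space of dimension at most $q$, with all powers bounded by $K$, is a contraction in some inner-product norm $\|\cdot\|_*$ satisfying $\|x\|\le\|x\|_*\le\gamma\|x\|$.

We need one such norm for both propagators. Its existence is a theorem of Clouâtre and Mbacke [16]. Since we also need uniform control of the constants, we include a construction.

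**Theorem 3.** *Let $\Phi$ and $\Phi_c$ be commuting $q\times q$ matrices with $\|\Phi^n\|\le K$ and $\|\Phi_c^n\|\le K$ for all $n\ge0$. Then the upper bounds of Theorems 1 and 2 hold after multiplication by $\Gamma=q\,\gamma(q,K)^2$.*

*Consequently, for a family of such pairs indexed by $\theta$, with common $q$ and $K$, the number $\bar\sigma=\sup_\theta\sigma_\infty(\theta)$ satisfies*

$$\bar\sigma^k\le\sup_{\theta,N}\|E^k\|\le\Gamma\,\|M(\bar\sigma)^k\|,$$

*where the right-hand side is read as infinite if $\bar\sigma=\infty$. In particular, $E^k\to0$ uniformly in $\theta$ and $N$ if and only if $\bar\sigma<1$.*

*Proof.* Let $\|\cdot\|_c$ be the norm given by the Kreiss theorem for $\Phi_c$. Let $\mathcal A$ be the space of polynomials in $\Phi$, equipped with the Frobenius norm. Its dimension $p$ is at most $q$, and multiplication by $\Phi$ has powers bounded by $K$ on $\mathcal A$. Apply the Kreiss theorem to this operator, and let $F_1,\dots,F_p$ be an orthonormal basis of $\mathcal A$ for the resulting norm. Then

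$$\|F_j\|\le1,\qquad\Phi F_j=\sum_it_{ij}F_i\ \text{ with }\|(t_{ij})\|\le1,\qquad I=\sum_ja_jF_j\ \text{ with }\|a\|\le\gamma\sqrt q.$$

Define $\|x\|_*^2=\sum_j\|F_jx\|_c^2$. The first and third properties give

$$\frac{\|x\|}{\gamma\sqrt q}\le\|x\|_*\le\gamma\sqrt q\,\|x\|.$$

The matrix $\Phi_c$ is a contraction in this norm, because it commutes with every $F_j$. So is $\Phi$, because the vector $(F_j\Phi x)_j$ is obtained from $(F_jx)_j$ by the contraction $(t_{ij})^T\otimes I$. Theorems 1 and 2 therefore apply after a change of basis with condition number at most $\Gamma$.

The lower bound follows from (3), since $\|G(z)^k\|\ge\rho(G(z))^k$. The last assertion then follows from (8). ∎

### 4.5 Non-commuting contractions

Different spatial discretizations on the two levels can give symbols that do not commute. Their eigenvalues then have no natural pairing, but $\rho_{\rm LFA}$ is still defined. In general, no common Schur basis exists. We use a congruence in its place, which also preserves accretivity.

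**Theorem 4.** *Let $\Phi$ and $\Phi_c$ be arbitrary $q\times q$ contractions with $\rho_{\rm LFA}\le\sigma<\infty$. For all $k,N\ge1$,*

$$\|E^k\|\le5q\sqrt N\,\|M(\sigma)^k\|.$$

*Proof.* Fix $z$ with $|z|=r<1$, and put $X=I-z\Phi^m$ and $Y=I-z\Phi_c$. For all $u\in\mathbb C^q$,

$$\operatorname{Re}u^*Yu\ge(1-r)\|u\|^2,\qquad\operatorname{Re}u^*Y^{-1}u\ge\tfrac12\|u\|^2. \tag{14}$$

The second inequality holds because $Y^{-1}+Y^{-*}-I=Y^{-*}(I-r^2\Phi_c^*\Phi_c)Y^{-1}$.

Let $v_1,\dots,v_q$ be a Schur basis for $Y^{-1}X$, and let $\mathcal V_j=\operatorname{span}\{v_1,\dots,v_j\}$. By (14), the form $(u,v)\mapsto u^*Yv$ is nondegenerate on every subspace. We can therefore choose $t_j\in v_j+\mathcal V_{j-1}$ with $t_j^*Yv=0$ for all $v\in\mathcal V_{j-1}$. Rescale $t_j$ so that $|t_j^*Yt_j|=1$, and put $T=[t_1,\dots,t_q]$.

Both $T^*YT$ and $T^{-1}Y^{-1}XT$ are upper triangular, and so is their product $T^*XT$. Thus,

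$$\widetilde W=(T^*YT)^{-1}=T^{-1}Y^{-1}T^{-*}\qquad\text{and}\qquad\widetilde X=T^*XT$$

are upper triangular and accretive, and the diagonal entries of $\widetilde W$ have modulus one. Since $T^{-1}G(z)T=I-\widetilde W\widetilde X$, Lemma 2 gives

$$\|G(z)^k\|\le\|T\|\,\|T^{-1}\|\,\|M(\sigma)^k\|.$$

By the first part of (14), each column of $T$ has squared norm at most $1/(1-r)$. By the second part, applied to the diagonal of $\widetilde W$, each row of $T^{-1}$ has squared norm at most $2$. Hence $\|T\|\|T^{-1}\|\le q\sqrt{2/(1-r)}$.

Finally, take $r=2N/(2N+1)$ in (3). Then $r^{-N}\le\sqrt e$, and $\sqrt{e(4N+2)}\le5\sqrt N$. ∎

## 5 Lower bounds

We now construct examples for F-relaxation, for FCF-relaxation, and for non-commuting propagators.

### 5.1 F-relaxation for linear advection

For the schemes of Section 2.2, the worst convergence occurs at small but nonzero spatial frequencies, as was observed for other discretizations in [3, 10]. For such modes, evaluated along the characteristic, the symbol $G$ compares the viscosity matrices of the two levels.

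**Theorem 5.** *Let $q,k\ge1$, $m\ge2$, and $\sigma>0$. In (2), take*

$$c=\frac{1+\sigma}{(1+\varepsilon)(1+5\varepsilon)},$$

*with $\varepsilon$ so small that $c\ge1$. Then $\sigma_\infty\le\sigma$ at every frequency, and*

$$\lim_{\varepsilon\to0}\ \sup_{\theta,N}\|E^k\|=\|M(\sigma)^k\|.$$

*Proof.* At $\theta=0$, we have $\Phi=\Phi_c=I$ and $\sigma_\infty=0$. At all other frequencies, $0<s\le4\varepsilon$. For an eigenvalue $g\in(1,1+\varepsilon]$ of $C_\varepsilon$, the corresponding eigenvalues of $\Phi^m$ and $\Phi_c$ are $e^{-\imath m\theta}a$ and $e^{-\imath m\theta}b$, where

$$a=(1+csg/m)^{-m},\qquad b=\frac g{g+s}.$$

Bernoulli's inequality gives $1-csg\le a\le(1+csg)^{-1}\le b$. Therefore,

$$\frac{|a-b|}{1-b}=\frac{1-a}{1-b}-1\le cg(g+s)-1\le\sigma.$$

This proves the first claim. By Theorem 1, the supremum is at most $\|M(\sigma)^k\|$.

For $\theta\ne0$, we have $\rho(\Phi_c)<1$, so $G$ is continuous on the closed unit disc. By (3), $\sup_N\|E^k\|\ge\|G(e^{\imath m\theta})^k\|$. As $\theta\to0$, for example along the grid frequencies $\theta=2\pi/N_x$,

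$$G(e^{\imath m\theta})=I-\big(sC_\varepsilon^{-1}+O(s^2)\big)^{-1}\big(csC_\varepsilon+O(s^2)\big)\longrightarrow I-cC_\varepsilon^2.$$

The supremum is thus at least $\|(I-cC_\varepsilon^2)^k\|$. As $\varepsilon\to0$, the matrix $I-cC_\varepsilon^2$ tends to $I-(1+\sigma)C^2=-M(\sigma)$. ∎

**Remark 5.** Bound (7) therefore cannot be lowered, even for consistent, contractive, simultaneously diagonalizable discretizations of a hyperbolic system. Since $\sigma_N\le\sigma_\infty$, bound (6) is optimal up to the factor $e$ among bounds that use only $q$, $k$, and an upper bound for $\sigma_N$.

### 5.2 FCF-relaxation

The factor $\sigma_{FCF}$ is small whenever the fine eigenvalues are small enough. Contractivity places little restriction on the eigenvectors of such a propagator, and (1) then becomes sharp.

**Theorem 6.** *Let $k\ge1$, $m\ge2$, $\kappa\ge1$, and $0<\sigma\le1$. Consider all pairs of $2\times2$ contractions that satisfy $\sigma_{FCF}\le\sigma$ and have a common eigenvector matrix with condition number $\kappa$. The supremum of $\|E_{FCF}^k\|$ over these pairs and all $N$ equals $\kappa\sigma^k$.*

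*Proof.* The upper bound follows from (3) by diagonalizing $G_{FCF}(z)$. For the lower bound, take

$$U=\begin{bmatrix}\kappa&\kappa\\1&-1\end{bmatrix},\qquad\Phi=(\sigma\varepsilon)^{1/m}\,U\operatorname{diag}\big(1,e^{\imath\pi/(mk)}\big)U^{-1},\qquad\Phi_c=(1-\varepsilon)I.$$

The condition number of $U$ is $\kappa$. For small $\varepsilon>0$, both propagators are contractions, and $\sigma_{FCF}\le\sigma(1-\varepsilon+\sigma\varepsilon)\le\sigma$. As $\varepsilon\to0$,

$$G_{FCF}(1)^k=\big(\varepsilon^{-1}(\Phi^m-\Phi_c)\Phi^m\big)^k\longrightarrow(-\sigma)^k\,U\operatorname{diag}(1,-1)U^{-1}=(-\sigma)^k\begin{bmatrix}0&\kappa\\1/\kappa&0\end{bmatrix}.$$

The limit has norm $\kappa\sigma^k$. Since $G_{FCF}$ is continuous on the closed unit disc, (3) completes the proof. ∎

In these examples, $\sigma_\infty\to\infty$. This agrees with (9): for commuting contractions, the FCF eigenvalue factor gives the correct rate uniformly as long as the F-relaxation factor stays bounded, even if that bound exceeds one.

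### 5.3 Non-commuting propagators

The last example couples a slowly decaying component to a rapidly decaying one on the fine level, and omits the coupling on the coarse level.

**Theorem 7.** *Let $q,m,N\ge2$ and $0<\sigma<1$. There are $q\times q$ contractions $\Phi$ and $\Phi_c$ with $\rho_{\rm LFA}=\sigma$ such that*

$$\|E^k\|\ge\frac{\sqrt{1-\sigma^2}}{8e}\,\sqrt N\,\sigma^k\qquad\text{for }1\le k\le N/2.$$

*Proof.* It suffices to treat $q=2$ and pad with zeros. Put $\beta=1-1/N$ and

$$\Phi=\begin{bmatrix}\beta^{1/m}&\tau\\0&\sigma^{1/m}\end{bmatrix},\qquad\tau=\sqrt{(1-\beta^{2/m})(1-\sigma^{2/m})},\qquad\Phi_c=\begin{bmatrix}\beta&0\\0&0\end{bmatrix}.$$

The matrix $I-\Phi^*\Phi$ has determinant zero and a positive first diagonal entry, so $\Phi$ is a contraction. Since $1-x^{1/m}\ge(1-x)/m$ on $[0,1]$, the upper right entry of $\Phi^m$ satisfies

$$t=\tau\sum_{j=0}^{m-1}\beta^{j/m}\sigma^{(m-1-j)/m}\ge m\tau\beta\sigma\ge\beta\sigma\sqrt{(1-\beta^2)(1-\sigma^2)}\ge\frac\sigma2\sqrt{\frac{1-\sigma^2}N}.$$

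A direct computation gives

$$G(z)^k=z^k\sigma^{k-1}\begin{bmatrix}0&t/(1-\beta z)\\0&\sigma\end{bmatrix}.$$

Hence $\rho_{\rm LFA}=\sigma$, and $E^k$ has the submatrix $\sigma^{k-1}t\,S^k(I-\beta S)^{-1}$.

The lower left corner of $S^k(I-\beta S)^{-1}$ is a lower triangular matrix of order $n=N+1-k$. Its entries on and below the diagonal are at least $\beta^{N-1}\ge1/e$. Testing with the vector of ones shows that its norm is at least $(n+1)/(2e)\ge N/(4e)$. Combining this with the bound for $t$ proves the claim. ∎

**Remark 6.** Fix $q\ge2$, $\sigma\in(0,1)$, and a tolerance. By Theorems 4 and 7 and (8), the worst-case number of iterations over all pairs of contractions with $\rho_{\rm LFA}\le\sigma$ is

$$\big(1+o(1)\big)\frac{\log N}{2\log(1/\sigma)}\qquad(N\to\infty).$$

For commuting pairs, Theorem 1 bounds this number independently of $N$.

## 6 Conclusions

The role of the eigenvector condition number in two-level reduction analysis depends on the relaxation scheme. For F-relaxation with commuting contractions, it can be replaced by a polynomial in the iteration count, and $\|M(\sigma)^k\|$ is the exact worst case. For commuting, uniformly stable symbols of fixed size, the scalar eigenvalue test therefore decides uniform convergence, even at defective frequencies. For FCF-relaxation, the bound of [3] cannot be improved without further information, such as a bound on the F-relaxation factor. Without commutativity, the LFA spectral radius gives the rate for F-relaxation with contractive symbols, at a worst-case cost of order $\sqrt N$.

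These results concern two-level methods with time-independent propagators, and the constants grow quickly with the symbol size. The extremal schemes in (2) use different viscosity matrices on the two levels, so smaller bounds may hold for a particular rediscretized Runge–Kutta method. Finding the sharp bounds in that setting, and for the three-level cycles of [3], is left for future work.

## Appendix A Resolvent estimate

We prove (11). In a Schur basis, write $\Phi_c=(b_{ij})$. By Lemma 1(b), $|b_{ij}|\le2\sqrt{d_id_j}$ for $i<j$. Suppose that $d(w)>0$ and $|w-\mu_i|\ge\delta d_i$ for all $i$. Then $d(w)\le d_i+|w-\mu_i|\le(1+1/\delta)|w-\mu_i|$. With $\eta=(1+\delta)/(\delta\,d(w))$, we obtain

$$\frac1{|w-\mu_i|}\le\eta,\qquad\frac{d_i}{|w-\mu_i|}\le\frac1\delta,\qquad\frac{\sqrt{d_i}}{|w-\mu_i|}\le\sqrt{\frac\eta\delta}.$$

The first inequality bounds the diagonal of the resolvent. For $i<j$, the $(i,j)$ entry of the resolvent is a sum over chains $i=i_0<\dots<i_p=j$ of the terms

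$$\frac{b_{i_0i_1}\cdots b_{i_{p-1}i_p}}{(w-\mu_{i_0})\cdots(w-\mu_{i_p})}.$$

Using the third inequality at the two endpoints and the second at the interior indices, each term has modulus at most $\eta(2/\delta)^p$. Summing over chains gives the bound $\eta(2/\delta)(1+2/\delta)^{j-i-1}$. Adding the bounds for the $q$ diagonals, we conclude that

$$\|(wI-\Phi_c)^{-1}\|\le\eta\Big(1+\frac2\delta\sum_{p=0}^{q-2}\Big(1+\frac2\delta\Big)^p\Big)=\eta\Big(1+\frac2\delta\Big)^{q-1}.$$
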